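# A Short Proof of the Consistency of ASOS for Stable Gaussian Systems

Claude

*Autonomous unpublished manuscript*

## Contents

1. Setting and Earlier Work
2. Proof of Claim 2
3. Proof of Claim 3
4. Proof of Claim 4
5. Solvability of the "Primary Equation"

## 1 Setting and Earlier Work

The ASOS method of Martens [1] estimates the 2nd-order statistics of a linear dynamical system by solving a linear system. Its main guarantee is Claim 4 of the supplement to [1]: on data drawn from the model, the $\frac1T$-scaled error tends to zero in mean square. We give a short proof, with rate $O(1/T)$. As in [1], the model must be stable and the linear system nonsingular.

The whole proof is in Sections 3 and 4. Section 2 separately reproves Claim 2, on decay in $k_{lim}$. Section 5 shows that nonsingularity holds for large $k_{lim}$ but can fail otherwise. The claims are numbered as in [1].

**Earlier work.** The only earlier proof I know is that of [1], whose conclusion is quoted in [2]. It treats the first of three approximation errors by a Kronecker-product martingale calculation and a passage to equilibrium. The other two are left to a similar argument, although their summands are not orthogonal in general.

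Here one scalar identity handles all three errors, and no equilibrium limit is taken. The identity is a special case of the Gaussian fourth-moment formula of Isserlis [3]. Its product form is familiar from Bartlett's formula [4] and from multi-step forecast regressions [5]. The final step, inverting a fixed matrix, is from [1].

**The model.** Let $x_{t+1}=Ax_t+\epsilon_t$ and $y_t=Cx_t+\delta_t$. The variables $\epsilon_t\sim N(0,Q)$, $\delta_t\sim N(0,R)$ and $x_1$ are independent, and $x_1$ has any Gaussian law. We assume $\rho(A)<1$ and $R\succ0$. Put
$$x_t^*=\mathrm E[x_t\mid y_{\le t}],\qquad x_t^T=\mathrm E[x_t\mid y_{\le T}],\qquad (a,b)_k=\sum_{t=1}^{T-k}a_{t+k}b_t' .$$
Norms of statistics are Frobenius norms, and norms of coefficient matrices are operator norms.

We use the standard facts of Kalman filtering [6, 7]. Under these assumptions the prediction covariance converges geometrically to the unique positive semidefinite solution of
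$$\Lambda=A(I-KC)\Lambda A'+Q,\qquad K=\Lambda C'(C\Lambda C'+R)^{-1},$$
and $H=A-KCA$ satisfies $\rho(H)<1$. ASOS inverts $\Lambda$, so we assume it is nonsingular, which is automatic if $Q\succ0$. Set $J=(I-KC)\Lambda A'\Lambda^{-1}$ and $P=I-JA$. Since $J$ is similar to $(A-AKC)'$, we have $\rho(J)=\rho(H)$.

The filter and smoother gains $K_t,J_t$ converge geometrically to $K,J$, and the Kalman recursions read
$$x_t^*=Hx_{t-1}^*+Ky_t+r_t,\qquad x_t^T=Jx_{t+1}^T+Px_t^*+\tilde r_t, \tag{1}$$
where $r_t=(K_t-K)(y_t-CAx^*_{t-1})$ and $\tilde r_t=(J_t-J)(x^T_{t+1}-Ax_t^*)$. In *steady state*, $r_t=\tilde r_t=0$.

**The ASOS system.** Write $m=k_{lim}\ge1$. Drop $r_t$ and $\tilde r_t$ from (1), multiply by a lagged vector, and sum over $t$. Shifting the index leaves a fixed number of *boundary terms*, each an outer product of two single vectors with fixed matrix coefficients. Writing $\doteq$ when these are not displayed, we get
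$$
\begin{aligned}
(y,x^*)_k&\doteq(y,x^*)_{k+1}H'+(y,y)_kK' &&(0\le k\le m)&&\text{(R1)}\\
(x^*,y)_k&\doteq H(x^*,y)_{k-1}+K(y,y)_k,\quad (x^*,y)_0=(y,x^*)_0' &&(1\le k\le m)&&\text{(R2)}\\
(x^*,x^*)_m&\doteq H(x^*,x^*)_mH'+K(y,x^*)_{m+1}H'+(x^*,y)_mK' &&&&\text{(R3)}\\
(x^*,x^*)_k&\doteq(x^*,x^*)_{k+1}H'+(x^*,y)_kK' &&(0\le k<m)&&\text{(R4)}\\
(x^T,z)_k&\doteq J(x^T,z)_{k+1}+P(x^*,z)_k,\quad z\in\{x^*,y\} &&(0\le k<m)&&\text{(R5)}\\
(x^T,x^T)_0&\doteq J(x^T,x^T)_0J'+J(x^T,x^*)_1P'+P(x^T,x^*)_0' &&&&\text{(R6)}\\
(x^T,x^T)_1&\doteq(x^T,x^T)_0J'+(x^T,x^*)_1P'. &&&&\text{(R7)}
\end{aligned}
$$
In (R3) and (R6), the recursion is applied to both factors. ASOS closes the system by setting three quantities to zero:
$$
\begin{aligned}
\phi_1&=(y,x^*)_{m+1}-CA\big((x^*,x^*)_m-x_T^*x_{T-m}^{*\prime}\big),\\
\phi_2&=(x^T,x^*)_m-(x^*,x^*)_m,\\
\phi_3&=(x^T,y)_m-(x^*,y)_m .
\end{aligned}
$$
The leading terms of the $\phi_i$ are the *directly approximated statistics* (DAS). The *M-statistics* to be estimated are $(x^T,x^T)_0$, $(x^T,x^T)_1$ and $(x^T,y)_0$.

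Together these equations form a square system $\Upsilon\hat X=\Gamma$, where $\Gamma$ collects the $(y,y)_k$ and the boundary terms, and $\Upsilon$ does not depend on $T$. Its solution $\hat X$ is the ASOS estimate, and $X$ denotes the vector of true statistics.

The boundary vectors may be exact, or replaced by any substitutes with bounded fourth moments. This covers Algorithm 4 of [1], whose outputs are fixed affine functions of finitely many observations.

## 2 Proof of Claim 2

**Claim.** *Assume steady state and exact boundary terms, and fix $\lambda\in(\rho(H),1)$. The error in each M-statistic is a linear function of the errors in the DAS, with operator norm at most $c\lambda^m$, where $c$ does not depend on $m$.*

This implies the bound $c\,m^2\lambda^{m-1}$ stated in [1].

*Proof.* The errors, denoted by $\Delta$, satisfy (R1)–(R7) with $(y,y)_k$ and the boundary terms deleted. Scale the DAS errors to have norm at most 1. All implied constants below are independent of $k$ and $m$.

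Suppose $Z_k=MZ_{k+1}+E_k$ for $k<m$, with $M\in\{H,J\}$, $Z_m=O(1)$ and $E_k=O(\lambda^{m-k})$. Unrolling the recursion gives
$$\|Z_k\|\le O(\lambda^{m-k})\sum_{j\ge0}\|M^j\|\lambda^{-j}=O(\lambda^{m-k}). \tag{2}$$
The same holds for the transposed recursion.

By (R1) and (R2), $\Delta(x^*,y)_k=H^{m+1+k}\Delta(y,x^*)_{m+1}'=O(\lambda^{m-k})$. The map $Z\mapsto Z-HZH'$ is invertible, so (R3) gives $\Delta(x^*,x^*)_m=O(1)$. Applying (2) to (R4) and then to (R5) gives $\Delta(x^T,z)_k=O(\lambda^{m-k})$ for $z\in\{x^*,y\}$. Finally, $Z\mapsto Z-JZJ'$ is invertible, so (R6) and (R7) express the remaining errors as fixed linear functions of $\Delta(x^T,x^*)_0$ and $\Delta(x^T,x^*)_1$. ∎

## 3 Proof of Claim 3

**Claim.** *For data from the model of Section 1, $\mathrm E\|\phi_i\|^2\le cT$ for $i=1,2,3$, where $c$ depends on neither $T$ nor $m$.*

**Lemma 1.** *Let $u_1,v_1,\dots,u_n,v_n$ be jointly Gaussian vectors with $\mathrm E u_t=0$ and $\operatorname{Cov}(u_t,v_s)=0$ whenever $s\le t$. Then*
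$$\mathrm E\Big\|\sum_t u_tv_t'\Big\|^2=\sum_{s,t}\mathrm E[u_s'u_t]\;\mathrm E[v_s'v_t].$$

*Proof.* Working entry by entry, we may take $u_t$ and $v_t$ to be scalars. For $s\le t$, write $u_s=\beta u_t+w$ with $w$ uncorrelated with $u_t$. Then $u_t$ is uncorrelated with $(w,v_s,v_t)$, hence independent of it, and
$$\mathrm E[u_su_tv_sv_t]=\beta\,\mathrm E[u_t^2]\,\mathrm E[v_sv_t]=\mathrm E[u_su_t]\,\mathrm E[v_sv_t].$$
Both sides are symmetric in $s$ and $t$, so we can sum over all pairs. ∎

*Proof of the claim.* Each $\phi_i$ is a sum of at most $T$ terms $u_tv_t'$, where
$$u_t=\xi_t-\mathrm E[\xi_t\mid y_{\le t+m}]$$
and $(\xi_t,v_t)$ equals $(y_{t+m+1},x_t^*)$, $(x^T_{t+m},x_t^*)$ or $(x^T_{t+m},y_t)$ for $i=1,2,3$ respectively. Since $u_t$ is centered and orthogonal to every function of $y_{\le t+m}$, Lemma 1 applies.

As $\rho(A)<1$, some constant $b$ bounds all $\mathrm E\|x_t\|^2$ and $\mathrm E\|y_t\|^2$. Orthogonal projections do not increase second moments, so $b$ also bounds $\mathrm E\|u_t\|^2$, $\mathrm E\|v_t\|^2$ and $\mathrm E\|x_t^*\|^2$.

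For $s<t$, the prediction $\mathrm E[v_t\mid y_{\le s}]$ is $A^{t-s}x_s^*$ or $CA^{t-s}x_s^*$. With $\kappa=\max(1,\|C\|)$, Cauchy–Schwarz therefore gives, for all $s$ and $t$,
$$|\mathrm E[u_s'u_t]|\le b,\qquad |\mathrm E[v_s'v_t]|\le b\kappa\|A^{|t-s|}\| .$$
Hence $\mathrm E\|\phi_i\|^2\le 2b^2\kappa\,T\sum_{j\ge0}\|A^j\|$, and the series converges. ∎

## 4 Proof of Claim 4

**Claim (main theorem).** *Let the data come from the model of Section 1, and fix any $k_{lim}\ge1$ for which $\Upsilon$ is nonsingular. Then*
$$\mathrm E\Big\|\frac1T(X-\hat X)\Big\|^2=O(1/T)\qquad(T\to\infty).$$
*Here $X$ includes the DAS, the M-statistics and all intermediate statistics.*

*Proof.* Since $X-\hat X=\Upsilon^{-1}(\Upsilon X-\Gamma)$ and $\Upsilon$ is fixed, it suffices to show that the residual $\Upsilon X-\Gamma$ is $O(\sqrt T)$ in $L^2$. The residual has three kinds of terms.

- The $\phi_i$ are $O(\sqrt T)$ by Section 3.
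- Inexact boundary vectors contribute a fixed number of outer products. Each is $O(1)$ in $L^2$, because its factors are bounded in $L^4$. For $y_t,x_t^*,x_t^T$ this bound holds because they are Gaussian with bounded second moments.
- Outside steady state, the terms dropped from (1) contribute a fixed number of sums of outer products of $r_t$ or $\tilde r_t$ with vectors bounded in $L^4$. Each sum has $L^2$ norm at most a constant times $\sum_t(\|K_t-K\|+\|J_t-J\|)$, which is finite. ∎

*Remark 1.* One may instead define the true statistics by running (1) without $r_t,\tilde r_t$, even if the model does not start in steady state. The two versions of $x_t^*$ and $x_t^T$ then differ by solutions of the stable recursions $e_t=He_{t-1}+r_t$ and $f_t=Jf_{t+1}+Pe_t+\tilde r_t$, with $f_T=e_T$. The $L^4$ norms of these differences have sums bounded in $T$. So each statistic changes by $O(1)$ in $L^2$, and the theorem holds for this definition too.

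*Remark 2.* The proof in [1] assumes that the law of $x_t^*$ approaches equilibrium. Given $\rho(H)<1$, this forces $\rho(A)<1$, so our stability assumption loses nothing. Indeed, suppose a nonzero row vector $w$ satisfies $wA=\mu w$ with $|\mu|\ge1$. Then $wK\ne0$, since otherwise $wH=\mu w$. Now $wx_t^*=\mu\,wx_{t-1}^*+wK_t\gamma_t$, where the innovations $\gamma_t$ are independent with covariance at least $R$. So the variance of $wx_t^*$ diverges.

## 5 Solvability of the "Primary Equation"

The proof in [1] uses $\Upsilon^{-1}$ without showing that it exists. This section, which is not needed above, explains why nonsingularity has to remain a hypothesis.

Set $\Gamma=0$ and let $Z$ be the unknown $(x^*,x^*)_m$. The first approximation, (R1) and (R2) give $(y,x^*)_{m+1}=CAZ$ and $(x^*,y)_m=H^{2m+1}Z'A'C'$. Then (R3) becomes
$$f_1(Z)=f_2(Z),\qquad f_1(Z)=Z-AZH',\quad f_2(Z)=H^{2m+1}Z'(A-H)'. \tag{3}$$
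The remaining equations determine all other unknowns from $Z$. Thus $\Upsilon$ is nonsingular exactly when (3) has only the zero solution. The map $f_1$ is invertible because $\rho(A)\rho(H)<1$. Conjecture 1 of [1] asserts that $\rho(f_1^{-1}\circ f_2)<1$ for every $m$.

**Lemma 2.** *(a) For each model as in Section 1 and all sufficiently large $m$, $\rho(f_1^{-1}\circ f_2)<1$, and so $\Upsilon$ is nonsingular.*

*(b) For each $m$ there is a model with four states, two outputs, $\rho(A)<1$ and $Q,R\succ0$ for which (3) has a nonzero solution. In particular, the conjecture is false in general.*

*Proof.* (a) The map $f_1$ does not depend on $m$, and $f_2\to0$ as $m\to\infty$.

(b) Choose $h\in(0,1)$ so close to 1 that
$$a=-\frac{1-h^{2m+2}}{h+h^{2m+1}}\in(-1,0).$$
Then $ah+h^{2m+1}(a-h)=-1$. For small $\varepsilon>0$, put $D=\operatorname{diag}(1,\varepsilon^3)$ and $v=(1,\varepsilon)'$. Define $u\in\mathbb R^2$ by $v'u=a$ and $v'Du=h$, and let $w=Du$. Take
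$$A_0=uv',\qquad C_0=(0,\ 1),\qquad R_0=(1-\varepsilon^3)^{-1},\qquad Q_0=D^{-1}-A_0A_0'.$$
As $\varepsilon\to0$ we have $u_1\to h$ and $\varepsilon u_2\to a-h$, so $\|v\|^2u'Du\to h^2<1$. Hence $Q_0\succ0$ for small $\varepsilon$. Also $\rho(A_0)=|a|<1$.

The matrix $\Lambda_0=D^{-1}$ gives $I-K_0C_0=D$ and solves the Riccati equation. Therefore $H_0=wv'$.

Let $W=uw'+h^{2m}w(u-w)'$. Then $v'Wv=-1$, so $W\neq0$ and
$$A_0WH_0'+H_0^{2m+1}W'(A_0-H_0)'=-W.$$
Now take the direct sum of this model and a copy in which $A_0$ is replaced by $-A_0$. It has $A=\operatorname{diag}(A_0,-A_0)$ and $H=\operatorname{diag}(H_0,-H_0)$, so
$$Z=\begin{pmatrix}0&W\\W&0\end{pmatrix}$$
solves (3). ∎
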